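\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\B}{\mathbb B}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Cc}{\mathcal C}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Implicit and Explicit Hessian-Driven Damping under Dry Friction:\\
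The Sharp Shadowing Order without a Lipschitz Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a real Hilbert space, we compare the inertial differential inclusions
$$
\ddot x+\gamma\dot x+\partial\phi(\dot x)+\nabla f(x+\beta\dot x)\ni0,
\qquad
\ddot x+\gamma\dot x+\partial\phi(\dot x)+\beta\nabla^2f(x)\dot x+\nabla f(x)\ni0
$$
as $\beta\downarrow0$. Here $\phi$ is a convex dry-friction potential, and $f$
is a $C^2$ function, bounded from below, whose Hessian is bounded on bounded
sets. Adly obtained an $O(\beta^2)$ comparison under a Lipschitz condition on
the Hessian. We determine how far this condition can be weakened. If the Hessian
is $\alpha$-H\"older on bounded sets, strong solutions with the same initial
data differ by $O(\beta^{4/(3-\alpha)})$ on finite horizons. With no H\"older
condition, they differ by $O(\beta^{4/3})$. Under a strict interior condition on
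the terminal force, the same bounds hold for the stopping times and the stopping
positions. These exponents are optimal. For each $\alpha\in(0,1)$, we construct
one strongly convex objective and one norm $\phi$ on $\R^5$ for which both
stopping quantities differ by at least $c\beta^{4/(3-\alpha)}$ along a sequence
$\beta\downarrow0$. This norm can be arbitrarily close to the Euclidean norm.
For the Euclidean norm itself, we prove that the order $O(\beta^2)$ holds with
no H\"older condition.
\end{abstract}

\tableofcontents

% ============================================================================
\section{Introduction}

Dry friction and Hessian-driven damping act on inertial optimization dynamics in
complementary ways. The first can bring a trajectory to rest in finite time
\cite{AAC}. The second reduces oscillations in the stiff directions of the
objective. It may be introduced explicitly, through the force
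$\beta\nabla^2f(x)\dot x$ \cite{AABR}, or implicitly, by evaluating the gradient
at $x+\beta\dot x$ \cite{ALP}. Without dry friction, the two forms have been
studied side by side in \cite{AFK,MFO}. The explicit form was combined with dry
friction in \cite{AA}.

Our starting point is the work of Adly \cite{Adly}, who compared the two forms
under a general convex dry-friction potential $\phi$. He proved that their
trajectories differ by $O(\beta^2)$ on finite horizons and that, under a strict
interior condition, so do their stopping times and stopping positions
\cite[Theorems~3.4 and~3.8]{Adly}. A scalar example shows that the exponent $2$
is attained \cite[Proposition~3.9]{Adly}. These results assume that $\nabla^2f$
is Lipschitz continuous on bounded sets.

That hypothesis is one derivative stronger than what the convergence theory of
\cite{Adly} uses, and it is natural to ask whether it is needed. For an
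$\alpha$-H\"older Hessian, Taylor's formula only bounds the difference of the
two forces by $O(\beta^{1+\alpha})$. On the other hand, this difference
oscillates, and its time integral is always $O(\beta^2)$. One might therefore
expect the exponent to be $1+\alpha$ or $2$. We show that for $0<\alpha<1$ it
lies strictly between them: the optimal exponent is
$$
\frac{4}{3-\alpha}.
$$
Throughout, $f$ is of class $C^2$ and bounded from below, and its Hessian is
bounded on bounded sets. Our estimates apply to every strong solution of the
explicit system, so uniqueness for that system is not needed.

Our first result is the upper bound (Theorem~\ref{thm:upper}). If the Hessian
has modulus of continuity $\omega$ on bounded sets, the two trajectories differ
on finite horizons by $O(\lambda_\beta^2)$, where
$\lambda_\beta^3=\beta^2\omega(\lambda_\beta)$. This holds in every Hilbert
space and for every dry-friction potential. It gives $O(\beta^{4/(3-\alpha)})$
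for $\omega(s)=s^\alpha$, and $O(\beta^{4/3})$ when no modulus is prescribed.
The strict interior condition transfers the bound to the stopping times and
positions.

Our second result shows that some friction laws lose nothing
(Theorem~\ref{thm:second}). For the simplified Coulomb law
$\phi=r\norm\cdot$, the order $O(\beta^2)$ holds with no modulus at all. In
finite dimension, the same is true for norms of class $C^2$ away from the origin
and for separable potentials. In particular, no scalar example can detect the
smaller exponent.

Our third and main result is the matching lower bound
(Theorem~\ref{thm:lower}). For every modulus with $\omega(s)\to0$ and
$\omega(s)/s\to+\infty$ as $s\downarrow0$, we construct a strongly convex
objective and a norm on $\R^5$, both independent of $\beta$, for which the
stopping times and the stopping positions differ by at least
$c\lambda_\beta^2$ along a sequence $\beta\downarrow0$. The strict interior
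condition holds, and the norm is as close as one wishes to $r\norm\cdot$. Thus,
for the class of friction laws considered in \cite{Adly}, a modulus of
continuity of the Hessian guarantees second-order shadowing if and only if it is
a Lipschitz modulus.

The proofs combine several classical ideas. Measuring a perturbation by its
primitive is the basis of averaging; see \cite{PZ} for gradient flows. For
nonsmooth monotone evolutions it leads to square-root estimates, as for Moreau's
sweeping process \cite{Moreau}, and a primitive of size $\beta^2$ would then
give only $O(\beta)$. We improve on this by using the subgradient inequality at
different times. This is in the spirit of the optimal error estimates of Rulla
\cite{Rulla} and of Nochetto, Savar\'e, and Verdi \cite{NSV} for the implicit
Euler method. The lower bound uses the fact, familiar in vibrational mechanics
\cite{Blekhman}, that friction can convert a rapid oscillation into a mean
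force. The particular mechanism used here is a resonance between the Taylor
defect and a thin helix on the boundary of the friction set $\partial\phi(0)$.

Section~\ref{sec:setting} describes the models and collects preliminary
estimates. Section~\ref{sec:upper} proves the two upper bounds.
Section~\ref{sec:lower} contains the example and its consequence for the
proximal algorithms. The appendix studies the three-dimensional sliding motion
on which the example is built.

% ============================================================================
\section{Continuous Dynamics and Preliminary Estimates}
\label{sec:setting}

\subsection{Models and Moduli of Continuity}

Let $\Hc$ be a real Hilbert space with closed unit ball $\B$, and let
$\gamma>0$. For $\beta\geq0$, we consider
\begin{align}
\tag{IH$_\beta$}\label{IH}
&\dot x=v,\qquad \dot v+\gamma v+\partial\phi(v)+\nabla f(x+\beta v)\ni0,\\
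\tag{EH$_\beta$}\label{EH}
&\dot x=v,\qquad \dot v+\gamma v+\partial\phi(v)+\nabla f(x)+\beta\nabla^2f(x)v\ni0,
\end{align}
both with the initial condition $(x(0),v(0))=(x_0,v_0)$. The following
hypotheses are in force everywhere.

\begin{assumption}
\label{ass:basic}
The function $f\in C^2(\Hc)$ is bounded from below, and $\nabla^2f$ is bounded
on bounded sets. The function $\phi:\Hc\to[0,+\infty]$ is convex and lower
semicontinuous, with $\phi(0)=0$ and $0\in\interior\partial\phi(0)$. There
exists $\xi_0\in\partial\phi(v_0)$.
\end{assumption}

A strong solution on $[0,T]$ is a pair $x,v\in W^{1,2}(0,T;\Hc)$ satisfying the
system almost everywhere with a selection $\xi\in L^2(0,T;\Hc)$ of
$\partial\phi(v)$. We write $\norm\cdot_p$ for the norm of $L^p(0,T;\Hc)$ and
$(\cdot,\cdot)$ for the inner product of $L^2(0,T;\Hc)$.

We use two known facts. First, if $v\in W^{1,2}$ and $\xi\in L^2$ is a selection
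of $\partial\phi(v)$, then $\phi(v)$ is absolutely continuous with derivative
$\ip\xi{\dot v}$ \cite[Lemma~3.3]{Brezis}. Second, \eqref{IH} has a unique
global strong solution $(x^I_\beta,v^I_\beta)$, along which
\begin{equation}
\label{eq:energy}
f(x+\beta v)+\tfrac12(1+\beta\gamma)\norm v^2+\beta\phi(v)
\end{equation}
is nonincreasing \cite[Theorem~2.6]{Adly}. The solution for $\beta=0$ is denoted
by $(x^0,v^0)$. The symbol $(x^E_\beta,v^E_\beta)$ stands for an arbitrary strong
solution of \eqref{EH}, and our constants do not depend on its choice. We study
the gap
$$
\Delta_T(\beta)=\norm{x^E_\beta-x^I_\beta}_\infty+\norm{v^E_\beta-v^I_\beta}_\infty .
$$

The regularity of the Hessian is measured as follows.

\begin{definition}
A \emph{modulus} is a nondecreasing function $\omega:(0,+\infty)\to(0,+\infty)$
such that $\omega(s)/s$ is nonincreasing. The Hessian \emph{has modulus $\omega$}
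if, for each bounded set $B$, there is $M_B$ such that
$$
\norm{\nabla^2f(x)-\nabla^2f(x')}\leq M_B\,\omega(\norm{x-x'})
\qquad(x,x'\in B,\ x\neq x').
$$
For $\beta>0$, we denote by $\lambda_\beta$ the positive solution of
\begin{equation}
\label{eq:lambda}
\lambda^3=\beta^2\omega(\lambda).
\end{equation}
\end{definition}

The function $s^3/\omega(s)$ increases continuously from $0$ to $+\infty$. Hence
$\lambda_\beta$ is well defined and tends to $0$ with $\beta$. When
$\lambda_\beta\leq1$, the inequality $\omega(\lambda_\beta)\geq\omega(1)\lambda_\beta$
gives $\omega(1)\beta^2\leq\lambda_\beta^2$. For $\omega(s)=s^\alpha$ with
$0\leq\alpha\leq1$, one has $\lambda_\beta^2=\beta^{4/(3-\alpha)}$. The case
$\alpha=0$ adds nothing to Assumption~\ref{ass:basic}.

We do not address the existence of solutions of \eqref{EH} in general. For our
example it follows from the proximal algorithms of \cite{AA,Adly}. For
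$J\in\{I,E\}$, these read
\begin{equation}
\label{eq:algo}
\frac{v_{k+1}-v_k}h+\gamma v_{k+1}+\partial\phi(v_{k+1})+F_k^J\ni0,
\qquad x_{k+1}=x_k+hv_{k+1},
\end{equation}
where $F^I_k=\nabla f(x_k+\beta v_k)$,
$F^E_k=\nabla f(x_k)+\frac\beta h(\nabla f(x_k)-\nabla f(x_{k-1}))$, and
$x_{-1}=x_0-hv_0$.

\begin{lemma}
\label{lem:exist}
Suppose that $\dim\Hc<+\infty$, that $\nabla f$ is Lipschitz continuous, and
that $\phi$ is a norm. Fix $\beta$ and $J$. Every sequence $h\downarrow0$ has a
subsequence along which the piecewise affine interpolants of \eqref{eq:algo}
converge locally uniformly to a global strong solution of the corresponding
continuous system.
\end{lemma}

\begin{proof}
One has $\norm{v_{k+1}}\leq\norm{v_k}+h\norm{F^J_k}$ and
$\norm{F^J_k}\leq C(1+\norm{x_k}+\norm{v_k})$, so the iterates are bounded on
finite horizons. The subgradients of a norm are bounded, and therefore the
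interpolants are locally equi-Lipschitz. Extract a subsequence along which they
converge locally uniformly and the friction selections converge weakly in
$L^2_{\rm loc}$. The smooth forces converge locally uniformly, since
$F^E_k=\nabla f(x_k)+\beta\int_0^1\nabla^2f(x_k-shv_k)v_k\,ds$. The integrated
subgradient inequality then passes to the limit.
\end{proof}

\subsection{Uniform Bounds and Permanent Stopping}

The usual Gronwall estimate tolerates a small defect of monotonicity.

\begin{lemma}
\label{lem:gronwall}
Let $0\leq\beta\leq1$ and $\epsilon\geq0$. For $j=1,2$, let
$x_j,v_j\in W^{1,2}(0,T;\Hc)$ start from $(x_0,v_0)$ and satisfy
$$
\dot x_j=v_j,\qquad \dot v_j+\gamma v_j+\xi_j+\nabla f(x_j+\beta v_j)=P_j,
\qquad\ip{\xi_2-\xi_1}{v_2-v_1}\geq-\epsilon .
$$
If $\nabla f$ is $L$-Lipschitz on a set containing the points $x_j+\beta v_j$,
then
$$
\norm{x_2-x_1}_\infty+\norm{v_2-v_1}_\infty
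\leq2e^{(1+2L)T}\bigl(\norm{P_2-P_1}_1+\sqrt\epsilon\bigr).
$$
\end{lemma}

\begin{proof}
We may assume $\epsilon>0$. The function
$Y=(\norm{x_2-x_1}^2+\norm{v_2-v_1}^2+\epsilon)^{1/2}$ satisfies
$Y(0)=\sqrt\epsilon$ and $\dot Y\leq(1+2L)Y+\norm{P_2-P_1}$.
\end{proof}

The first-order comparison requires no modulus.

\begin{lemma}
\label{lem:apriori}
For every $T>0$ there is $C>0$ such that, for $J\in\{I,E\}$ and all small $\beta$,
$$
\norm{x^J_\beta}_\infty+\norm{v^J_\beta}_\infty+\norm{\dot v^J_\beta}_2\leq C,
\qquad
\norm{x^J_\beta-x^0}_\infty+\norm{v^J_\beta-v^0}_\infty\leq C\beta .
$$
\end{lemma}

\begin{proof}
For $J=I$, the energy \eqref{eq:energy} bounds the velocity, and hence the
position. For $J=E$, set $V_0=(\norm{v_0}^2+2f(x_0)-2\inf f)^{1/2}$ and let $L$
bound the Hessian on $(\norm{x_0}+TV_0+1)\B$. If $\beta L\leq\gamma$, then
$f(x)+\frac12\norm v^2$ is nonincreasing while $x$ stays in this ball. Thus
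$\norm v\leq V_0$, and $x$ cannot leave the ball before time $T$.

In both cases $\dot v+\xi=F$ with $F$ uniformly bounded. The chain rule gives
$$
\norm{\dot v}_2^2+\phi(v(T))-\phi(v_0)-\ip{\xi_0}{v(T)-v_0}=(F-\xi_0,\dot v),
$$
and the subgradient inequality at $v_0$ yields
\begin{equation}
\label{eq:L2}
\norm{\dot v}_2\leq\norm{F-\xi_0}_2 .
\end{equation}
Finally, both trajectories solve the system for $\beta=0$ with an additional
force $O(\beta)$. Lemma~\ref{lem:gronwall} gives the last estimate.
\end{proof}

The permanent stopping time of a global solution is the least time after which
its velocity vanishes identically. We denote it by $T^J_\beta$, and by $T^0$ for
$\beta=0$. We use the strict interior condition of \cite{Adly}.

\begin{assumption}
\label{ass:stop}
One has $0<T^0<+\infty$ and $-\nabla f(x^0(T^0))\in\interior\partial\phi(0)$.
\end{assumption}

Suppose that $\dot v+\gamma v+\partial\phi(v)\ni q$ and
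$q(t)+\varepsilon\B\subseteq\partial\phi(0)$ on some interval. Monotonicity,
applied to the subgradient $q+\varepsilon v/\norm v$ at the origin, gives
\begin{equation}
\label{eq:speed}
\frac d{dt}\norm v\leq-\varepsilon\qquad\text{almost everywhere on }\{v\neq0\}.
\end{equation}
As in \cite[Section~3.2]{Adly}, this reduces the stopping estimates to a
finite-horizon estimate.

\begin{proposition}
\label{prop:stop}
Under Assumption~\ref{ass:stop}, let $T=T^0+1$. For all small $\beta$, all global
solutions of \eqref{IH} and \eqref{EH} stop permanently before $T$, and
$$
|T^I_\beta-T^E_\beta|+\norm{x^I_\beta(T^I_\beta)-x^E_\beta(T^E_\beta)}
+\sup_{t\geq0}\bigl(\norm{x^I_\beta(t)-x^E_\beta(t)}+\norm{v^I_\beta(t)-v^E_\beta(t)}\bigr)
\leq C\Delta_T(\beta).
$$
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:apriori}, the driving forces of both systems converge to
$-\nabla f(x^0)$ uniformly on $[0,T]$. Hence there are $\varepsilon>0$ and
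$0<\tau<\min\{T^0,1\}$ such that \eqref{eq:speed} holds on
$[T^0-\tau,T^0+\tau]$ for all small $\beta\geq0$. In particular,
$v^0(T^0-\tau)\neq0$. For small $\beta$ we thus have $v^J_\beta(T^0-\tau)\neq0$
and $v^J_\beta(T^0)=O(\beta)$, so $v^J_\beta$ has a first zero inside this
interval. This zero is permanent. Indeed, the force at the rest position is
interior to $\partial\phi(0)$, and by continuity of the force \eqref{eq:speed}
prevents any restart. At the earlier of the two stopping times, the other speed
is at most $\Delta_T(\beta)$. Therefore
$|T^I_\beta-T^E_\beta|\leq\Delta_T(\beta)/\varepsilon$. The remaining bounds hold
because both trajectories are constant after $T$.
\end{proof}

% ============================================================================
\section{Comparison without a Lipschitz Hessian}
\label{sec:upper}

In this section $T$ is fixed, $\beta>0$ is small, and $C$ denotes constants
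independent of $\beta$. We set
$$
X=x^E_\beta-x^I_\beta,\qquad V=v^E_\beta-v^I_\beta,\qquad
\Xi=\xi^E_\beta-\xi^I_\beta,\qquad D=(\Xi,V),\qquad\Delta=\Delta_T(\beta),
$$
where $\xi^J_\beta$ are the friction selections. By monotonicity,
$\ip\Xi V\geq0$ almost everywhere.

\subsection{The Taylor Defect as a Time Derivative}

The explicit trajectory $(x,v)=(x^E_\beta,v^E_\beta)$ solves \eqref{IH} with the
right-hand side
\begin{equation}
\label{eq:R}
R=\nabla f(x+\beta v)-\nabla f(x)-\beta\nabla^2f(x)v,
\qquad\norm R_\infty\leq C\beta .
\end{equation}
Consequently,
\begin{equation}
\label{eq:diff}
\dot V+\Xi=R+Z,\qquad\norm{Z}\leq C(\norm X+\norm V).
\end{equation}
Pairing with $V$, using $\dot X=V$, and applying Gronwall's inequality give
\begin{equation}
\label{eq:master}
\Delta^2+D\leq C\sup_{0\leq t\leq T}\int_0^t\ip RV .
\end{equation}
The defect has a primitive of second order. Define
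\begin{equation}
\label{eq:eta}
\eta=\int_0^\beta\bigl(\nabla f(x+sv)-\nabla f(x)\bigr)\,ds
=\int_0^\beta(\beta-s)\nabla^2f(x+sv)v\,ds .
\end{equation}
Differentiating the first expression gives
$\dot\eta=R+\int_0^\beta s\nabla^2f(x+sv)\dot v\,ds$. By Lemma~\ref{lem:apriori},
\begin{equation}
\label{eq:split}
R=\dot\eta+\rho,\qquad\norm\rho_2\leq C\beta^2,\qquad
\norm{\eta(t)}\leq C\beta^2\norm{v^E_\beta(t)} .
\end{equation}

\subsection{General Dry-Friction Potentials}

An integration by parts in \eqref{eq:master} brings in $\dot V$. The next lemma
bounds the difference of two accelerations by the monotonicity term $D$.

\begin{lemma}
\label{lem:acc}
For $j=1,2$, let $v_j\in W^{1,2}(0,T;\Hc)$ satisfy
$\dot v_j+\xi_j=F_j$, $\xi_j\in\partial\phi(v_j)$, and $v_j(0)=v_0$. Assume that
$F_1\in W^{1,2}$ and
$\norm{F_1}_\infty+\norm{F_2}_\infty+\norm{\dot F_1}_2+\norm{\xi_0}\leq M$.
Then, for every $\tau>0$,
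$$
\norm{\dot v_2-\dot v_1}_2^2\leq
\frac4\tau(\xi_2-\xi_1,v_2-v_1)+8M^2(2+\sqrt T)\,\tau+5\norm{F_2-F_1}_2^2 .
$$
\end{lemma}

\begin{proof}
For an integrable function $g$, set
$Ag(t)=\frac1\tau\int_t^Te^{-(s-t)/\tau}g(s)\,ds$. Then
\begin{equation}
\label{eq:A}
g-Ag=-\tau\frac d{dt}Ag,\qquad Ag(T)=0 .
\end{equation}
For $g\in L^2$, this gives $(g-Ag,Ag)=\frac\tau2\norm{Ag(0)}^2\geq0$, whence
\begin{equation}
\label{eq:firm}
\norm{Ag}_2\leq\norm g_2,\qquad(g,Ag)\geq0,\qquad(g,g-Ag)\geq\norm{g-Ag}_2^2 .
\end{equation}
Extend $v_j$ by a constant after $T$, and put $\pi_j=\ip{\xi_j}{\dot v_j}$.
Fubini's theorem, Jensen's inequality, and the chain rule give
$$
\bar v_j(t):=\frac1\tau\int_0^{+\infty}e^{-s/\tau}v_j(t+s)\,ds=v_j(t)+\tau A\dot v_j(t),
\qquad
\phi(\bar v_j)\leq\phi(v_j)+\tau A\pi_j .
$$
Monotonicity with respect to $(v_0,\xi_0)$ gives $\norm{v_j(s)-v_0}\leq Ms$.
Hence $\norm{A\dot v_j(0)}\leq M$ and
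$$
\tau A\pi_j(0)\geq\phi(\bar v_j(0))-\phi(v_0)\geq\tau\ip{\xi_0}{A\dot v_j(0)}\geq-\tau M^2 .
$$
By \eqref{eq:A}, it follows that
$\int_0^TA\pi_j=(\xi_j,\dot v_j)-\tau A\pi_j(0)\leq(\xi_j,\dot v_j)+\tau M^2$.

We now test each subgradient at the average of the other solution:
$$
\phi(\bar v_2)\geq\phi(v_1)+\ip{\xi_1}{\bar v_2-v_1},\qquad
\phi(\bar v_1)\geq\phi(v_2)+\ip{\xi_2}{\bar v_1-v_2}.
$$
Adding, integrating, and dividing by $\tau$, we obtain
$$
-(\xi_1,\dot v_1-A\dot v_2)-(\xi_2,\dot v_2-A\dot v_1)
\leq\tfrac1\tau(\xi_2-\xi_1,v_2-v_1)+2M^2\tau .
$$
Set $S=\dot v_1+\dot v_2$ and $W=\dot v_2-\dot v_1$. Since $\xi_j=F_j-\dot v_j$,
the left-hand side equals
$$
\tfrac12(S,S-AS)+\tfrac12(W,W+AW)-(F_1,S-AS)-\tfrac12(F_2-F_1,S-AS+W+AW).
$$
By \eqref{eq:A} and \eqref{eq:L2},
$$
(F_1,S-AS)=\tau\ip{F_1(0)}{AS(0)}+\tau(\dot F_1,AS)\leq2M^2(1+\sqrt T)\tau .
$$
By \eqref{eq:firm} and Young's inequality, the other three terms add up to at
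least $\frac14\norm W_2^2-\frac98\norm{F_2-F_1}_2^2$. The result follows.
\end{proof}

We apply this estimate to the rapidly oscillating part of the defect.

\begin{theorem}
\label{thm:upper}
Under Assumption~\ref{ass:basic}, suppose that the Hessian has modulus $\omega$.
For every $T>0$, there exist $C_T,\beta_T>0$ such that, for every strong solution
of \eqref{EH} on $[0,T]$,
$$
\Delta_T(\beta)\leq C_T\lambda_\beta^2\qquad(0<\beta\leq\beta_T).
$$
In particular, $\Delta_T(\beta)=O(\beta^{4/3})$ under Assumption~\ref{ass:basic}
alone, and $\Delta_T(\beta)=O(\beta^{4/(3-\alpha)})$ if the Hessian is
$\alpha$-H\"older on bounded sets. Under Assumption~\ref{ass:stop}, the same
bounds hold for the quantities in Proposition~\ref{prop:stop}.
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_\beta\leq1$, and recall that $\beta\leq C\lambda$ and
$\lambda\leq C\omega(\lambda)$. Extend $x^E_\beta$, $v^E_\beta$, and $\eta$ by
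constants after $T$. For $0\leq s\leq\lambda$, the function
$$
d(t)=\norm{x^E_\beta(t+s)-x^E_\beta(t)}+\norm{v^E_\beta(t+s)-v^E_\beta(t)}
$$
satisfies $\norm d_2\leq C\lambda$ by Lemma~\ref{lem:apriori}. Since
$\omega(d)\leq\omega(\lambda)(1+d/\lambda)$, the second expression in
\eqref{eq:eta} gives
$$
\norm{\eta(\cdot+s)-\eta}_2\leq C\beta^2\bigl(\omega(\lambda)+\lambda\bigr)\leq C\lambda^3 .
$$
The average $\bar\eta(t)=\frac1\lambda\int_t^{t+\lambda}\eta$ therefore satisfies
$$
\norm{\dot{\bar\eta}}_2\leq C\lambda^2,\qquad
\norm{\eta-\bar\eta}_2\leq C\lambda^3,\qquad
\norm{\eta-\bar\eta}_\infty\leq C\beta^2 .
$$
Using \eqref{eq:split} and $V(0)=0$, we find
$$
\int_0^t\ip RV
=\int_0^t\ip{\rho+\dot{\bar\eta}}V+\ip{\eta(t)-\bar\eta(t)}{V(t)}
-\int_0^t\ip{\eta-\bar\eta}{\dot V}
\leq C\lambda^2\Delta+C\lambda^3\norm{\dot V}_2 .
$$
Apply Lemma~\ref{lem:acc} to $v_1=v^I_\beta$ and $v_2=v^E_\beta$, with
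$\tau=\lambda^2$. Here
$F_1=-\gamma v^I_\beta-\nabla f(x^I_\beta+\beta v^I_\beta)$ is bounded in
$W^{1,2}$ and $\norm{F_2-F_1}_\infty\leq C\beta$, both by
Lemma~\ref{lem:apriori}. Hence $\norm{\dot V}_2\leq C(\sqrt D/\lambda+\lambda)$,
and \eqref{eq:master} becomes
$$
\Delta^2+D\leq C\lambda^2(\Delta+\sqrt D)+C\lambda^4 .
$$
Young's inequality gives $\Delta\leq C\lambda^2$.
\end{proof}

\subsection{Friction Laws with Second-Order Shadowing}

For the most common friction laws, the modulus plays no role.

\begin{theorem}
\label{thm:second}
Under Assumption~\ref{ass:basic}, one has $\Delta_T(\beta)=O(\beta^2)$ for every
$T>0$ in each of the following cases:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item $\phi=r\norm\cdot$ with $r>0$;
\item $\Hc=\R^d$ and $\phi$ is a norm of class $C^2$ away from the origin;
\item $\Hc=\R^d$ and $\phi(v)=\sum_{j=1}^d\phi_j(v_j)$.
\end{enumerate}
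Under Assumption~\ref{ass:stop}, the same bound holds for the quantities in
Proposition~\ref{prop:stop}.
\end{theorem}

\begin{proof}
In cases (i) and (ii),
\begin{equation}
\label{eq:cone}
\norm{v'}\,\norm{\xi'-\xi}\leq C\norm{v'-v}
\qquad\bigl(\xi\in\partial\phi(v),\ \xi'\in\partial\phi(v')\bigr).
\end{equation}
In case (i) this follows from
$\norm{v'}(\xi'-\xi)=r(v'-v)+(\norm v-\norm{v'})\xi$. Case (ii) follows from case
(i), because the subgradients are bounded and $\nabla\phi$ is homogeneous of
degree zero and Lipschitz on the unit sphere. By \eqref{eq:cone} and
\eqref{eq:split}, $\norm\eta\,\norm\Xi\leq C\beta^2\norm V$. Since
$\dot V=\dot\eta+\rho+Z-\Xi$, integration by parts yields
$$
\int_0^t\ip RV=\int_0^t\ip\rho V+\ip{\eta(t)}{V(t)}
-\Bigl[\tfrac12\norm\eta^2\Bigr]_0^t-\int_0^t\ip\eta{\rho+Z-\Xi}
\leq C\beta^2\Delta+C\beta^4 .
$$
Estimate \eqref{eq:master} gives $\Delta\leq C\beta^2$.

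In case (iii), $\Xi_jV_j\geq0$ for each coordinate $j$. If $V_j(t)\neq0$,
integrate the $j$th component of \eqref{eq:diff} from the last zero of $V_j$
before $t$. The sign of $V_j$ is constant after that zero, so
$$
|V_j(t)|\leq2\norm\eta_\infty+\norm\rho_1+C\int_0^t(\norm X+\norm V).
$$
Sum over $j$ and apply Gronwall's inequality.
\end{proof}

% ============================================================================
\section{Sharpness for Stopping Times and Stopping Positions}
\label{sec:lower}

The bound of Theorem~\ref{thm:upper} is attained by norms arbitrarily close to
the simplified Coulomb law.

\begin{theorem}
\label{thm:lower}
Let $\omega$ be a modulus such that $\omega(s)\to0$ and $\omega(s)/s\to+\infty$ as
$s\downarrow0$. Let $\gamma,r>0$ and $0<\kappa\leq1/4$. There exist a strongly
convex function $f\in C^2(\R^5)$ with Lipschitz gradient and with Hessian of
modulus $\omega$, a norm $\phi$ satisfying
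$$
(1-\kappa)r\norm v\leq\phi(v)\leq(1+\kappa)r\norm v\qquad(v\in\R^5),
$$
initial data satisfying Assumption~\ref{ass:stop}, a constant $c>0$, and a
sequence $\beta_n\downarrow0$ with the following property. For $\beta=\beta_n$,
system \eqref{EH} has a global strong solution, and every such solution satisfies
\begin{equation}
\label{eq:lower}
T^I_\beta-T^E_\beta\geq c\lambda_\beta^2,
\qquad
\norm{x^I_\beta(T^I_\beta)-x^E_\beta(T^E_\beta)}\geq c\lambda_\beta^2 .
\end{equation}
\end{theorem}

Together with the upper bound, this identifies the regularity needed for
second-order shadowing.

\begin{corollary}
Consider all data satisfying Assumptions~\ref{ass:basic} and~\ref{ass:stop}, and
any one of the following gaps: trajectories, stopping times, or stopping
positions.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item For $0\leq\alpha<1$, the largest $p$ such that the gap is $O(\beta^p)$
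whenever the Hessian has modulus $s^\alpha$ is $p=4/(3-\alpha)$.
\item The gap is $O(\beta^2)$ whenever the Hessian has modulus $\omega$ if and
only if $\omega(s)=O(s)$ as $s\downarrow0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds come from Theorem~\ref{thm:upper}. For (i), apply
Theorem~\ref{thm:lower} to $s^\alpha$ if $\alpha>0$, and to $s^{\alpha'}$ with
$\alpha'$ arbitrarily small if $\alpha=0$. For (ii), suppose that $\omega(s)/s$
is unbounded. If $\omega(s)\to0$, use Theorem~\ref{thm:lower} and
$\lambda_\beta^2/\beta^2=\omega(\lambda_\beta)/\lambda_\beta\to+\infty$.
Otherwise, the example for $\sqrt s$ has a Hessian of modulus $\omega$.
\end{proof}

\begin{remark}
The example also applies to the algorithms \eqref{eq:algo}. For $T=T^0+1$ and
$\beta=\beta_n$ with $n$ large, Lemma~\ref{lem:exist} and \eqref{eq:lower} give
$$
\liminf_{h\downarrow0}\ \max_{0\leq kh\leq T}\norm{x^I_k-x^E_k}\geq c\lambda_\beta^2 .
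$$
Hence the discrete estimate $O(\beta^2+\beta h)$ of \cite[Theorem~5.3]{Adly} does
not extend to $\alpha$-H\"older Hessians for any $\alpha<1$.
\end{remark}

We describe the mechanism before giving the proof. Write $\R^5=\R^3\times\Cx$,
with the real inner product on $\Cx$. The implicit trajectory slides in $\R^3$.
The Taylor defect is a force of size $\lambda^2$ that rotates in $\Cx$ with
frequency $1/\lambda$. Acting on a free particle, it would produce a velocity of
size only $\lambda^3$. We shape the friction set so that it supplies a
centripetal force of size $\lambda$. The defect is then resonant and sustains a
rotating velocity of size $\lambda^2$. For the friction force to remain a
subgradient, its $\R^3$ component must tilt by an angle of order $\lambda^2$.
This tilt does not oscillate, and it displaces the stopping event.

\subsection{A Sliding Motion in Dimension Three}

Let $e_1,e_2,e_3$ be the canonical basis of $\R^3$. For $\mu>0$, set
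$$
Q=\begin{pmatrix}1&0&1/2\\0&1&0\\1/2&0&1\end{pmatrix},\qquad
f_0(w)=-\frac12\ip w{e_2}+\frac\mu2\ip{Qw}w .
$$
The tilt is modeled by a smooth function $m:\R\to\R^3$ and a parameter
$\delta\geq0$ in the system
\begin{equation}
\label{eq:base}
\dot w=u,\qquad
\dot u+\mu u+\partial\norm\cdot\bigl(u+\delta m(t)\bigr)+\nabla f_0(w+\beta u)\ni0,
\qquad w(0)=0,\quad u(0)=e_1 .
\end{equation}
We denote its solution by $(w_{\beta,\delta},u_{\beta,\delta})$ and its permanent
stopping time by $T_{\beta,\delta}$. Before that time, the friction force is the
unit vector
$$
p_{\beta,\delta}=\frac{u_{\beta,\delta}+\delta m}{\norm{u_{\beta,\delta}+\delta m}} .
$$
For $\beta=\delta=0$ we write $w^0,u^0,p^0$. These functions do not depend on $m$.

\begin{lemma}
\label{lem:base}
There exist $\mu\in(0,1/100]$, a compact interval $\Ic\subset(0,1/4)$ on which
$\dot p^0\neq0$, and a function $a\in C^\infty(\R;[0,1])$ with support
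$\Jc\subset\interior\Ic$, such that the following holds for
$$
m=a^2\,\dot p^0/\norm{\dot p^0}^2,
$$
extended by zero outside $\Ic$. There are $c,C>0$ such that, for all small
$\beta,\beta',\delta,\delta'\geq0$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item One has $\frac12\leq T_{\beta,\delta}\leq3$ and
$\norm{\nabla f_0(w_{\beta,\delta})}\leq0.56$. Before stopping,
$\frac d{dt}\norm{u_{\beta,\delta}}\leq-\frac13$. Moreover, $\ip{u^0}{e_2}>0$ on
$(0,T_{0,0})$.
\item On $\Ic$, the functions $w_{\beta,\delta},u_{\beta,\delta},p_{\beta,\delta}$
are smooth in $(t,\beta,\delta)$, and
$\norm{u_{\beta,\delta}+\delta m}\geq\frac12$.
\item Let $t\in\Jc$, $0\leq t'<T_{\beta',\delta'}$, $p=p_{\beta,\delta}(t)$, and
$p'=p_{\beta',\delta'}(t')$. Then $\norm{p'+p}\geq c$ and
$$
\norm{p'-p}\geq
\begin{cases}
c\,(|t'-t|+|\beta'-\beta|)-C|\delta'-\delta|&\text{if }t'\in\Ic,\\
c&\text{if }t'\notin\Ic .
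\end{cases}
$$
\item $T_{\beta,0}-T_{\beta,\delta}\geq c\delta$ and
$\norm{w_{\beta,0}(4)-w_{\beta,\delta}(4)}\geq c\delta$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:base}. Property (iii) says that different
values of $\beta$ use different parts of the friction set. It allows a single
norm to serve for infinitely many values of $\beta$.

We first prove Theorem~\ref{thm:lower} for $\gamma=\mu$ and $r=1$. Set
$$
K=4\max_\Ic\norm{\dot p^0}^{-2},\qquad\chi=\dot a+(\mu+K)a,
$$
so that $4\norm m^2\leq Ka^2$. Fix $\zeta\in C_c^\infty(\Cx;\Cx)$ with
$\zeta(y)=y$ near the origin. The construction depends on a small parameter
$\sigma>0$, chosen last. From now on, $c$ and $C$ depend only on the objects just
fixed. They do not depend on $\sigma$ or on the index $n$ below. The meaning of
``$n$ large'' and the terms $o(\cdot)$ may depend on the whole construction.

\subsection{Construction of the Objective}

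The function $b(\lambda)=(\lambda^3/\omega(\lambda))^{1/2}$ is the inverse of
$\beta\mapsto\lambda_\beta$. The hypotheses on $\omega$ give
$b(\lambda)/\lambda\to0$ and $\lambda^2/b(\lambda)\to0$. We can therefore choose
$\lambda_1>\lambda_2>\cdots$ successively so that, with
$\beta_n=b(\lambda_n)$, $\delta_n=\lambda_n^2$, and $\omega_n=\omega(\lambda_n)$,
\begin{gather}
\label{eq:scales1}
\omega_1\leq\sigma,\qquad\beta_n\leq\lambda_n\leq\sigma,\qquad\delta_n\leq\sigma\beta_n,\\
\label{eq:scales2}
\lambda_{n+1}\leq\frac{\beta_n}{n+1},\qquad
\omega_{n+1}\leq\frac12\min\{\omega_n,\delta_n\},\qquad
\frac{\omega_{n+1}}{\lambda_{n+1}}\geq(n+1)\frac{\omega_n}{\lambda_n}.
\end{gather}
Note that $\beta_n^2\omega_n/\lambda_n=\delta_n$, $\delta_n=o(\beta_n)$, and
$\beta_n=o(\lambda_n)$.

Consider the slab of points $w\in\R^3$ such that $\ip w{e_2}=\ip{w^0(t)}{e_2}$ for
some $t\in\Ic$. By Lemma~\ref{lem:base}(i), this time $t=\vartheta(w)$ is unique
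and is a smooth function of $\ip w{e_2}$. Moreover, $w^0(t)$ lies outside the slab
for $t\notin\Ic$. Let $g_n=\chi(\vartheta)e^{i\vartheta/\lambda_n}$ in the slab
and $g_n=0$ elsewhere. Define
\begin{equation}
\label{eq:f}
\psi_n(w,y)=-2\lambda_n^2\omega_n\ip{g_n(w)}{\zeta(y/\lambda_n)},\qquad
f(w,y)=f_0(w)+\frac\mu2|y|^2+\sum_{n\geq1}\psi_n(w,y).
\end{equation}
The functions $\psi_n$ are smooth, and
\begin{equation}
\label{eq:psi}
\sup\norm{D^k\psi_n}\leq C\omega_n\lambda_n^{2-k}\qquad(0\leq k\leq4).
\end{equation}
Since $\sum\omega_n\leq2\sigma$, the function $f$ is of class $C^2$. For small
$\sigma$, it is strongly convex and $\nabla f$ is $1$-Lipschitz. If
$s=\norm{x-x'}>0$, then \eqref{eq:psi} and \eqref{eq:scales2} give
$$
\norm{\nabla^2f(x)-\nabla^2f(x')}
\leq C\sum_{\lambda_n\leq s}\omega_n+Cs\sum_{\lambda_n>s}\frac{\omega_n}{\lambda_n}
\leq4C\omega(s).
$$
Thus the Hessian has modulus $\omega$. On the subspace $y=0$,
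\begin{equation}
\label{eq:G}
\nabla f(w,0)=(\nabla f_0(w),G(w)),\qquad G=-2\sum_{n\geq1}\lambda_n\omega_ng_n,
\qquad |G|+\norm{DG}\leq C\sigma .
\end{equation}
The initial data are $x_0=0$ and $v_0=(e_1,0)$.

\subsection{Construction of the Friction Norm}

Set $\beta_\infty=0$. For $1\leq n\leq\infty$, let $w_n,u_n,p_n,T_n$ correspond to
the parameters $(\beta_n,0)$ in \eqref{eq:base}. For finite $n$, let
$\tilde w_n,\tilde u_n,\tilde p_n,\tilde T_n$ correspond to $(\beta_n,\delta_n)$.
The rotating velocity and the force that guides it are
$$
z_n(t)=\delta_na(t)e^{it/\lambda_n},\qquad
\nu_n(t)=(K\delta_n-i\lambda_n)a(t)e^{it/\lambda_n}.
$$
They satisfy
\begin{equation}
\label{eq:z}
\dot z_n+\mu z_n+\nu_n=\delta_n\chi(t)e^{it/\lambda_n},\qquad
\ip{\nu_n}{z_n}=K\delta_n^2a^2 .
\end{equation}
We prescribe the friction forces
$$
\xi_n=\bigl(p_n,-G(w_n+\beta_nu_n)\bigr)\ \text{ on }[0,T_n),\qquad
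\tilde\xi_n=\bigl(\tilde p_n,\nu_n-G(\tilde w_n+\beta_n\tilde u_n)\bigr)\ \text{ on }[0,\tilde T_n).
$$
Let $\Cc$ be the closed convex hull of $(1-\kappa)\B$ and of all the vectors
$\pm\xi_n(t)$ and $\pm\tilde\xi_n(t)$. Define
$$
\phi(v)=\max_{\xi\in\Cc}\ip\xi v .
$$
For small $\sigma$, one has $(1-\kappa)\B\subseteq\Cc\subseteq(1+\kappa)\B$. Thus
$\phi$ is a norm with the required bounds, and
$\partial\phi(v)=\{\xi\in\Cc:\ip\xi v=\phi(v)\}$. After the stopping times we set
$\xi_n=-\nabla f(w_n,0)$ and $\tilde\xi_n=-\nabla f(\tilde w_n,0)$. These vectors
have norm at most $0.56+C\sigma\leq0.6$, and so lie in $\interior\Cc$.

The $\R^3$ component of every element of $\Cc$ has norm at most one. Hence
$\phi(u,0)\leq\norm u$, and $\xi_n\in\partial\phi(u_n,0)$ at all times. By
\eqref{eq:G} and uniqueness,
\begin{equation}
\label{eq:implicit}
x^I_{\beta_n}=(w_n,0),\qquad T^I_{\beta_n}=T_n\qquad(1\leq n\leq\infty).
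\end{equation}
In particular, $x^0=(w^0,0)$ and Assumption~\ref{ass:stop} holds.

Our candidate for the explicit velocity is $\tilde v_n=(\tilde u_n,z_n)$. The
main step is to show that $\tilde\xi_n$ is almost a subgradient at this point.

\begin{lemma}
\label{lem:sub}
If $\sigma$ is small, then for all large $n$ and all $t\geq0$,
$$
\phi(\tilde v_n(t))-\ip{\tilde\xi_n(t)}{\tilde v_n(t)}\leq C\sigma\delta_n^2 .
$$
\end{lemma}

\begin{proof}
If $t\notin\Jc$, then $z_n(t)=0$ and $m(t)=0$, and both terms on the left equal
$\norm{\tilde u_n(t)}$. Let $t\in\Jc$. It suffices to bound
$\Lambda=\ip{\xi'-\tilde\xi_n(t)}{\tilde v_n(t)}$ for each generator $\xi'$ of
$\Cc$. By Lemma~\ref{lem:base}(ii), $\tilde u_n=\ell\tilde p_n-\delta_nm$ with
$\ell\geq1/2$. If $\xi'\in(1-\kappa)\B$, it follows that
$\Lambda\leq-\kappa/2+C\delta_n\leq0$ for large $n$.

Every other generator has the form $\xi'=(p',N')$ with $\norm{p'}=1$. It equals
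$\pm\xi_j(t')$ or $\pm\tilde\xi_j(t')$ for some $j$ and $t'$. Write
$\tilde\xi_n(t)=(p,N)$, $d=\norm{p'-p}$, and $s=t'-t$. Since
$\ip{p'-p}p=-d^2/2$,
\begin{equation}
\label{eq:Lambda}
\Lambda\leq-\tfrac14d^2-\delta_n\ip{p'-p}{m(t)}+\ip{N'-N}{z_n(t)} .
\end{equation}
We distinguish four cases, using Lemma~\ref{lem:base}(iii) and
\eqref{eq:scales1}--\eqref{eq:scales2} in each.

\smallskip
\emph{Case 1: the sign is negative, or $t'\notin\Ic$, or $j<n$.} Either
$d\geq c$, or $j<n$ and $d\geq c(\beta_j-\beta_n)-C\delta_j\geq c\beta_j/4$.
Since $\beta_{n-1}\geq n\lambda_n$, in both situations $d^2\geq cn^2\delta_n$
after decreasing $c$. The last two terms of \eqref{eq:Lambda} are at most
$C\delta_n$. Hence $\Lambda\leq0$ for large $n$.

\smallskip
In the remaining cases, the sign is positive and $t'\in\Ic$.

\smallskip
\emph{Case 2: $n<j\leq\infty$.} Here $d\geq c(|s|+\beta_n)$. The arguments of $G$
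in $N$ and $N'$ differ by at most $C(|s|+\beta_n)$. The term $\nu_j$, if present,
is at most $C\lambda_j\leq C\beta_n$ in modulus. Since $\ip{\nu_n}{z_n}\geq0$, we
obtain $\Lambda\leq-\frac14d^2+C\delta_nd$. This is nonpositive for large $n$
because $\delta_n=o(\beta_n)$.

\smallskip
\emph{Case 3: $\xi'=\xi_n(t')$.} Here $|s|\leq C(d+\delta_n)$, so the arguments of
$G$ differ by at most $C(d+\delta_n)$. By \eqref{eq:G} and \eqref{eq:z},
$$
\Lambda\leq-\tfrac14d^2+\delta_n\norm md+C\sigma\delta_n(d+\delta_n)-K\delta_n^2a^2 .
$$
The choice of $K$ gives $\delta_n\norm md\leq\frac1{16}d^2+K\delta_n^2a^2$.
Maximizing the remaining expression over $d$ yields
$\Lambda\leq C\sigma\delta_n^2$.

\smallskip
\emph{Case 4: $\xi'=\tilde\xi_n(t')$.} Here $d\geq c|s|$. Since
$\dot{\tilde p}_n=\dot p^0+O(\beta_n)$ on $\Ic$ and $\ip{\dot p^0}m=a^2$,
$$
\delta_n\ip{p'-p}{m(t)}=\delta_na(t)^2s+O(\delta_n\beta_n|s|+\delta_ns^2).
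$$
Since $\dot\nu_n=ae^{it/\lambda_n}+O(\lambda_n)$ and $|\ddot\nu_n|\leq C/\lambda_n$,
$$
\ip{\nu_n(t')-\nu_n(t)}{z_n(t)}=\delta_na(t)^2s+O(\delta_n\lambda_n|s|+\lambda_ns^2).
$$
The two leading terms cancel in \eqref{eq:Lambda}; this is the reason for the
choice of $m$. The contribution of $G$ is at most $C\sigma\delta_n|s|$. Therefore,
for large $n$,
$$
\Lambda\leq-(c-C\lambda_n)s^2+C(\sigma+\lambda_n)\delta_n|s|\leq C\sigma\delta_n^2 .
$$
This completes the proof.
\end{proof}

\subsection{Identification of the Explicit Trajectory}

Global solutions of \eqref{EH} exist by Lemma~\ref{lem:exist}. For
$\beta=\beta_n$, only the term $\psi_n$ contributes to their Taylor defect at the
order $\delta_n$.

\begin{lemma}
\label{lem:defect}
Along every strong solution of \eqref{EH} with $\beta=\beta_n$, the defect
\eqref{eq:R} satisfies
$$
R(t)=\bigl(0,\delta_n\chi(t)e^{it/\lambda_n}\bigr)+o(\delta_n)\qquad(n\to\infty),
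$$
uniformly with respect to $t\in[0,4]$ and to the solution.
\end{lemma}

\begin{proof}
The defect is linear in $f$ and vanishes for quadratic functions. The velocity is
bounded by Lemma~\ref{lem:apriori}. By \eqref{eq:psi} and \eqref{eq:scales2}, the
terms $\psi_j$ with $j\neq n$ contribute
$$
O\Bigl(\beta_n^2\sum_{j<n}\frac{\omega_j}{\lambda_j}+\beta_n\sum_{j>n}\omega_j\Bigr)
=O\Bigl(\frac{\delta_n}n+\beta_n\delta_n\Bigr).
$$
By Lemma~\ref{lem:apriori} again, the solution is within $O(\beta_n)$ of
$(x^0,v^0)$. Taylor's formula and \eqref{eq:psi} show that $\psi_n$ contributes
$$
\frac{\beta_n^2}2\,\frac{d^2}{ds^2}\Big|_{s=0}\nabla\psi_n(x^0+sv^0)
+O\Bigl(\frac{\beta_n^3\omega_n}{\lambda_n^2}\Bigr)
=\bigl(0,-\beta_n^2\lambda_n\omega_nD^2g_n(w^0)[u^0,u^0]\bigr)
+O\Bigl(\delta_n\frac{\beta_n}{\lambda_n}\Bigr).
$$
On $\Ic$ we have $\vartheta(w^0(t))=t$ and $\ip{\nabla\vartheta(w^0)}{u^0}=1$.
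Hence
$D^2g_n(w^0)[u^0,u^0]=-\lambda_n^{-2}\chi(t)e^{it/\lambda_n}+O(\lambda_n^{-1})$.
Outside $\Ic$, both $D^2g_n(w^0)$ and $\chi$ vanish. The identity
$\beta_n^2\omega_n/\lambda_n=\delta_n$ completes the proof.
\end{proof}

We can now compare the explicit trajectory with the candidate.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $y_n(t)=\int_0^tz_n$ and $\tilde x_n=(\tilde w_n,y_n)$. Integration by parts
gives $|y_n|\leq C\lambda_n^3$, and also $\beta_n|z_n|\leq\lambda_n^3$. Thus
$\nabla f(\tilde x_n+\beta_n\tilde v_n)
=\nabla f(\tilde w_n+\beta_n\tilde u_n,0)+O(\lambda_n^3)$.
Equations \eqref{eq:base}, \eqref{eq:G}, and \eqref{eq:z} yield
$$
\dot{\tilde v}_n+\mu\tilde v_n+\tilde\xi_n+\nabla f(\tilde x_n+\beta_n\tilde v_n)
=\bigl(0,\delta_n\chi(t)e^{it/\lambda_n}\bigr)+O(\lambda_n^3).
$$
Let $(x^E,v^E)$ be a global solution of \eqref{EH} for $\beta=\beta_n$, with
selection $\xi^E$. Both $\xi^E$ and $\tilde\xi_n$ belong to $\Cc$. Hence
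$\ip{\xi^E-\tilde\xi_n}{v^E}\geq0$, and Lemma~\ref{lem:sub} gives
$$
\ip{\xi^E-\tilde\xi_n}{v^E-\tilde v_n}
\geq\ip{\tilde\xi_n}{\tilde v_n}-\phi(\tilde v_n)\geq-C\sigma\delta_n^2 .
$$
Lemma~\ref{lem:defect} and Lemma~\ref{lem:gronwall}, with $T=4$ and $L=1$, show
that for large $n$
\begin{equation}
\label{eq:close}
\norm{x^E-\tilde x_n}_\infty+\norm{v^E-\tilde v_n}_\infty\leq C\sqrt\sigma\,\delta_n .
\end{equation}

By Proposition~\ref{prop:stop}, $x^E$ stops permanently before time $4$. For
large $n$, its driving force has norm at most $2/3$ on $[0,4]$, whereas
$\frac34\B\subseteq\Cc$. Thus \eqref{eq:speed} holds for $v^E$ with
$\varepsilon=1/12$. The speed $\norm{\tilde u_n}$ decreases at rate at least
$1/3$ until $\tilde T_n$, and $\tilde v_n(\tilde T_n)=0$. Evaluating
\eqref{eq:close} at the earlier of the two stopping times gives
$|T^E_{\beta_n}-\tilde T_n|\leq C\sqrt\sigma\,\delta_n$. By \eqref{eq:implicit}
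and Lemma~\ref{lem:base}(iv),
$$
T^I_{\beta_n}-T^E_{\beta_n}\geq(c-C\sqrt\sigma)\delta_n,\qquad
\norm{x^I_{\beta_n}(4)-x^E(4)}\geq(c-C\sqrt\sigma)\delta_n .
$$
Fix $\sigma$ so small that $C\sqrt\sigma\leq c/2$ and all the earlier smallness
conditions hold. Since $\delta_n=\lambda_{\beta_n}^2$, estimate \eqref{eq:lower}
holds for all large $n$, and we retain only these indices.

For general $\gamma$ and $r$, set $k=\gamma/\mu$ and $\ell=r/k$. The curves
$t\mapsto(\ell/k)x(kt)$ solve the two systems with viscosity $\gamma$, objective
$\ell^2f(k\,\cdot/\ell)$, potential $r\phi$, and shift $\beta/k$. The gaps are
multiplied by fixed constants. Finally,
$\lambda_{\beta/k}\leq\max\{1,1/k\}\lambda_\beta$, because $\omega(s)/s$ is
nonincreasing. This proves the theorem.
\end{proof}

% ============================================================================
\section{Conclusion}

We determined the worst-case order at which the implicit and explicit
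Hessian-driven dynamics with dry friction approach each other, in terms of the
modulus of continuity of the Hessian. For general friction laws, the Lipschitz
modulus used in \cite{Adly} cannot be weakened without losing the second order,
and the optimal exponent for $\alpha$-H\"older Hessians is $4/(3-\alpha)$. For
the simplified Coulomb law, no modulus is needed.

Three questions are left open. The first concerns the dimension. Scalar problems
are always of second order, our example has dimension five, and we do not know
the optimal exponents in dimensions two to four. The second is whether a single
example can satisfy \eqref{eq:lower} for all small $\beta$, and not only along a
sequence. The third concerns the proximal algorithms. Our lower bound applies to
them as $h\downarrow0$, but we have not determined the joint dependence of their
gap on $\beta$ and $h$.

% ============================================================================
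\appendix
\section{Proof of the Properties of the Sliding Motion}
\label{app:base}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Write $\hat u=u/\norm u$, $q(w)=-\nabla f_0(w)=\frac12e_2-\mu Qw$, and
$B=\mathrm{Id}+\beta Q$. The spectrum of $Q$ lies in $[1/2,3/2]$. We first study
the forced system
\begin{equation}
\label{eq:forced}
\dot w=u,\qquad\dot u+\partial\norm\cdot(u)\ni q(w)-\mu Bu+P(t),
\qquad w(0)=0,\quad u(0)=e_1,
\end{equation}
where $0<\mu\leq0.01$, $0\leq\beta\leq1$, and $\norm P\leq0.01$.

\smallskip
\emph{Step 1: uniform bounds.} As long as $\norm w\leq4$, one has
$\norm q\leq0.56$. The speed then decreases from $1$, with
$-2\leq\frac d{dt}\norm u\leq-\frac13$ while $u\neq0$. Consequently
$\norm u\leq1$, $\norm w\leq3$, and the motion stops at a time
$T_P\in[1/2,3]$. It stays at rest because $\norm{q+P}<1$. On $[0,T_P)$, the
function $\theta=\ip{\hat u}{e_2}$ satisfies $\theta(0)=0$ and
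$$
\norm u\,\dot\theta=\tfrac12(1-\theta^2)+\ip{P-\mu Qw-\mu Bu}{e_2-\theta\hat u}
\geq\tfrac12(1-\theta^2)-0.08 .
$$
Thus $\dot\theta\geq1/4$ whenever $|\theta|\leq1/2$. It follows that $\theta>0$ on
$(0,T_P)$ and that $\min\{\theta,1/2\}$ is nondecreasing.

\smallskip
\emph{Step 2: two identities and the choice of $\mu$.} Set
$$
\Psi=\norm u+\ip{q(w)}u,\qquad\Phi=\ip w{e_2}-\tfrac12\norm u^2+\tfrac23\Psi^2 .
$$
For $\mu=0$, these come from the classical integration of a block sliding on an
inclined plane. Direct differentiation gives, on $[0,T_P)$,
\begin{equation}
\label{eq:identities}
\dot\Psi=-\tfrac34+\mu H_1+\ip{\hat u+q}P,\qquad
\dot\Phi=\mu H_2+\tfrac43\Psi\ip{\hat u+q}P-\ip uP,
\end{equation}
where
\begin{align*}
H_1&=-\ip{e_2}{Qw}+\mu\norm{Qw}^2-\ip{\hat u+q}{Bu}-\ip{Qu}u,\\
H_2&=2\ip{Qw}u+\ip{Bu}u+\tfrac43\Psi H_1 .
\end{align*}
The function $\ip{\hat u}{Bu}$, extended by zero at the origin, is Lipschitz.
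Hence $H_1$ and $H_2$ are bounded and Lipschitz on
$\{\norm w\leq3,\ \norm u\leq1\}$, with absolute constants.

By Lemma~\ref{lem:gronwall}, the solutions with forces $P$ and $0$, for the same
$\beta$, differ on $[0,4]$ by at most an absolute constant times $\norm P_1$. By
Step~1, so do their stopping times. The integrals of $H_j$ along the two motions,
each taken up to its stopping time, therefore differ by at most $C_1\norm P_1$,
where $C_1$ is absolute. We fix $\mu\leq0.01$ such that $C_1\mu\leq1/45$. At the
stopping time, $\Psi=0$ and $\Phi=\ip w{e_2}$. Integrate \eqref{eq:identities} for
both motions and subtract. With subscripts indicating the force, we obtain
\begin{equation}
\label{eq:response}
\begin{aligned}
\tfrac34(T_P-T_0)&\leq\tfrac1{45}\norm P_1+\int_0^{T_P}\ip{\hat u+q}P,\\
\ip{w_P(4)-w_0(4)}{e_2}&\leq\tfrac1{45}\norm P_1
+\int_0^{T_P}\Bigl(\tfrac43\Psi\ip{\hat u+q}P-\ip uP\Bigr).
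\end{aligned}
\end{equation}

\smallskip
\emph{Step 3: the choice of $\Ic$ and $a$.} For $P=0$, the velocity does not
vanish on $[0,1/4]$, and the solution is smooth in $(t,\beta)$ there. At
$\beta=0$, one has $\partial_\beta u=-\mu tQe_1+O(t^2)$. Hence, as $t\downarrow0$,
$$
\partial_t\hat u=\tfrac12e_2+O(t),\qquad
\partial_\beta\hat u=-\tfrac12\mu t\,e_3+O(t^2),\qquad
q(w^0)=\tfrac12e_2+O(t).
$$
Fix a small $t_*>0$. The Jacobian $(\partial_t\hat u,\partial_\beta\hat u)$ at
$(t_*,0)$ has a least singular value $s_*>0$. Choose a compact interval
$\Ic\subset(0,1/4)$ around $t_*$ on which the Jacobian at $\beta=0$ is within
$s_*/3$ of this matrix, and on which
\begin{equation}
\label{eq:window}
0<\ip{p^0}{e_2}<\tfrac12,\qquad\ip{q(w^0)}{\dot p^0}\geq\tfrac13\norm{\dot p^0}>0 .
\end{equation}
Let $a\in C^\infty(\R;[0,1])$ be any nonzero function supported in
$\interior\Ic$.

For small $(\beta,\delta)$, system \eqref{eq:base} is a smooth differential
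equation near the reference trajectory on $[0,1/4]$. After time $1/4$, it is
\eqref{IH} for $f_0$ and the Euclidean norm. It is therefore uniquely solvable.
Property (ii) follows, since $\norm{u^0(t)}\geq1-2t>1/2$ on $\Ic$. The solution
satisfies \eqref{eq:forced} with a force supported in $\Jc$, namely
\begin{equation}
\label{eq:P}
P=\hat u_{\beta,\delta}-p_{\beta,\delta}
=-\frac{\delta m}{\norm{u^0}}+O\bigl(\delta(\beta+\delta)\bigr).
\end{equation}
Here we used $\ip m{u^0}=0$. Step~1 now gives (i).

\smallskip
\emph{Step 4: proof of \textup{(iii)}.} For small parameters, the Jacobian of
$(t,\beta)\mapsto p_{\beta,\delta}(t)$ on $\Ic$ is within $s_*/2$ of the matrix
fixed in Step~3. Integration along a segment, together with the Lipschitz
dependence on $\delta$, proves the estimate for $t'\in\Ic$.

For the other two estimates, we use the second coordinate. Let $\theta'$ be the
function of Step~1 for the parameters $(\beta',\delta')$, and let
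$\theta^0=\ip{p^0}{e_2}$. Then $\ip{p'}{e_2}=\theta'(t')+O(\delta')$, while
$\ip p{e_2}\to\theta^0(t)$ and $\theta'\to\theta^0$ uniformly on $\Ic$ as the
parameters tend to zero. Since $\theta'\geq0$ and $\min_\Jc\theta^0>0$, we get
$\norm{p'+p}\geq c$. If $t'\notin\Ic$, the monotonicity of $\min\{\theta',1/2\}$
and \eqref{eq:window} give either $\theta'(t')\leq\theta'(\min\Ic)$ or
$\theta'(t')\geq\theta'(\max\Ic)$. Since $\theta^0$ is strictly increasing on
$\Ic$ and $\Jc\subset\interior\Ic$ is compact, $\norm{p'-p}\geq c$.

\smallskip
\emph{Step 5: proof of \textup{(iv)}.} By \eqref{eq:P} and \eqref{eq:window},
$\norm P_1\geq c\delta$ and, uniformly on $\Jc$,
$$
\ip uP=O\bigl(\delta(\beta+\delta)\bigr),\qquad
\ip{\hat u+q}P\leq-\tfrac13\norm P+O\bigl(\delta(\beta+\delta)\bigr),\qquad
\Psi\geq0.44\norm u\geq\tfrac15 .
$$
Up to $O(\delta(\beta+\delta))$, the right-hand sides of \eqref{eq:response} are
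therefore at most $(\frac1{45}-\frac13)\norm P_1$ and
$(\frac1{45}-\frac4{45})\norm P_1$, respectively. This proves (iv) for small
$\beta$ and $\delta$.
\end{proof}

% ============================================================================
\end{document}
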